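# Nearly Linear Time Bounds for Bayesian Logistic Regression from a Cold Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Monte Carlo (HMC) is a standard tool for Bayesian logistic regression. The number of passes over the data in its known guarantees grows with the dimension, the condition number or the incoherence of the data. We show that none of these polynomial factors is needed when the responses follow the Bayesian model. For every collection of $r$ data vectors in $\mathbb R^d$, of any lengths and any correlations, a variant of HMC samples the posterior with total variation error $\varepsilon$ in expected time $rd\,\mathrm{polylog}(rd/\varepsilon)$. The error and the time are averaged over the responses. The algorithm starts from the prior, solves no linear system, and also covers the noiseless limit, where the posterior has hard walls. The result follows from a bound for fixed data, in terms of the posterior mass near the data hyperplanes. The same bound samples a Gaussian restricted to a polytope containing its mean in nearly linear time, provided the centroid is at constant distance from the facets. It samples any isotropic polytope from a cold start in time $\tilde O(rd^{5/4})$.

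## 1 Introduction

A basic task in Bayesian statistics is to draw a sample from a density $\pi\propto e^{-U}$ on $\mathbb R^d$. In regression, $U$ is a quadratic prior plus $r$ terms, each depending on the projection of the parameter on one data vector. Reading the data takes time $rd$, as does one evaluation of $\nabla U$. We call this much work a *pass*. One would like to sample in polylogarithmically many passes.

Mangoubi and Vishnoi [19] explained why HMC suits such targets. A Gaussian momentum has length $\sqrt d$, but its projection on every data vector is only logarithmic. Each term of $U$ therefore changes slowly along a trajectory. They deduced a bound of $\tilde O(d^{1/4})$ passes for logistic regression when $r=\tilde O(d)$ and the condition number and the incoherence of the data are bounded. From a cold start the momentum along a trajectory need not be Gaussian, and they used a further assumption to keep its projections small.

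These hypotheses exclude common situations. Correlated covariates make the incoherence large. A wide prior makes the condition number large. If the data are also separable, the posterior approaches a Gaussian restricted to a polyhedral cone, and bounds based on smoothness become vacuous.

**Our contributions.** We give a sampler whose cost is governed by one property of the target: how much mass it places near the data hyperplanes (Theorem 4.1). The bound holds from a cold start and is polylogarithmic in the accuracy. It has three consequences.

- For *every* set of data vectors, with responses drawn from the model, logistic regression needs polylogarithmically many passes in expectation (Theorem 4.2). The lengths of the data vectors do not enter the bound, even logarithmically.
- A standard Gaussian restricted to a polytope containing the origin can be sampled in time $\tilde O(d\sum_i(1+1/\bar s_i))$. Here $\bar s_i$ is the distance from the centroid to the $i$-th hyperplane (Theorem 4.3).
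- The uniform distribution on an isotropic polytope can be sampled from a cold start in $\tilde O(d^{1/4})$ passes (Corollary 4.4).

The main idea is to add the algorithm's own cost per unit time to the potential, and then to remove this penalty geometrically. Relative entropy then controls the running time, even though the process stays far from equilibrium for much of the computation.

**Related work.**

*Hamiltonian Monte Carlo.* Besides the bound above, [19] obtains $\tilde O(d^{3/8})$ passes from a warm start for $d$ random unit data vectors. Lee, Song and Vempala [17] removed the polynomial dependence on $d$. They need $\tilde O(\kappa^{1.5}+\mathsf{inc})$ passes, where $\kappa$ is the condition number and $\mathsf{inc}=\max_i\sum_j|\mathsf X_i^\top\mathsf X_j|$. These two papers are the closest predecessors of Theorem 4.2.

*Other samplers for smooth or Lipschitz targets.* The Gibbs sampler needs $\tilde O(\kappa d)$ coordinate updates [1], or $\tilde O(\kappa)$ passes. For general smooth targets, high-accuracy sampling is possible with dimension dependence $d^{1/5}$ [9], and $d^{o(1)}$ queries suffice at condition number two and constant accuracy [22]. For finite sums, [8] uses $\tilde O(r+\kappa\sqrt{rd})$ component gradients, and the bound of [13] is quadratic in the Lipschitz constant. Where these bounds apply to logistic regression, they grow polynomially with the lengths of the data vectors.

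*Polytopes and truncated Gaussians.* Gaussian cooling [11] and its refinement [16] use more than $d^2$ membership queries from a cold start. Mangoubi and Vishnoi [20] reduced the cost of a ball walk step by checking distant facets less often. Pakman and Paninski [23] introduced exact HMC for truncated Gaussians. See [14] for recent work on polytopes. We know of no earlier nearly linear bound from a cold start in the generality of Theorem 4.3.

*Tools.* Our dynamics combine randomized HMC [4], an exact Gaussian flow [3], and a separate clock for each factor [5]. Representing a force by small velocity jumps follows Monmarché, Rousset and Zitt [21]. Our Lyapunov function is the one Lu [18] introduced for underdamped Langevin dynamics. Lemma 8.1 is a version of his acceleration inequality, with a different proof that allows jumps. We estimate inner products by the $\ell_2$-sampling of [10], in the spirit of the matrix–vector maintenance of [7].

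**Organization of the rest of the paper.** Section 2 gives the algorithm, Section 3 the regularity parameters, and Section 4 the results. Section 5 outlines the proof and Section 6 collects preliminaries. Sections 7 and 8 analyze one stage of the algorithm, Section 9 implements it, and Section 10 joins the stages. Section 11 proves the applications, and Section 12 lists open problems.

## 2 Hamilton's equations and the algorithm

**Target.** Let $\gamma$ denote the standard Gaussian law or density. Each *row* $i\le r$ has a *slack* $s_i(x)=a_i^\top x+b_i$ and a *width* $\ell_i\in[0,\frac12]$. We assume $b_i\ge0$ and $0<|a_i|\le1$, with $|a_i|=1$ unless $\ell_i=\frac12$. Put $\phi_i(s)=(1+e^{-s/\ell_i})^{-1}$ if $\ell_i>0$, and $\phi_i(s)=\mathbf 1\{s\ge0\}$ if $\ell_i=0$. Write $f_i=-\log\phi_i$. The target is

$$\pi(x)=Z^{-1}\gamma(x)\prod_{i=1}^r\phi_i(s_i(x)),\qquad Z>0. \tag{1}$$

**Stages.** The algorithm takes two parameters, $D\ge d$ and $N$, with $N$ larger than an absolute constant. Set

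$$\Lambda=\lceil\log N\rceil,\quad \tau_j=e^{-j/\Lambda},\quad K=4\Lambda^2,$$

$$L=20\sqrt\Lambda,\quad \beta_0=\frac1{100L^4},\quad T=1000\Lambda,\quad S=\Lambda^2\sqrt D.$$

Thus $N^{-5}\le\tau_K\le N^{-4}$. Let $k_i$ be the largest $j\ge 0$ with $\tau_{j+1}\ge\ell_i$, and let $k_i=\infty$ if $\ell_i=0$. For finite $k_i$ we have $e^{-2/\Lambda}<\ell_i/\tau_{k_i}\le e^{-1/\Lambda}$. Define

$$W_k=\sum_{i}\ \sum_{j=0}^{\min(k,k_i)}\tau_j^{-1}e^{-s_i/\tau_j},\qquad F_k=\sum_{i:\,k_i\le k}f_i(s_i).$$

A *stage* is a triple $(k,\eta,\theta)$ with $k\le K$, $\tau_K\le\eta\le\tau_k$ and $0\le\theta\le1$. Its potential and its laws are

$$G=\eta W_k+\theta F_k,\qquad U=\tfrac12|x|^2+G,\qquad \mu\propto e^{-U},\qquad \Pi=\mu\otimes\gamma.$$

When the stage is fixed we write $W$ for $W_k$.

**Dynamics.** The function $G$ is a sum of convex decreasing *terms* $g(s_i(x))$. A term is either exponential, $g(s)=\eta\tau_j^{-1}e^{-s/\tau_j}$, or logistic, $g=\theta f_i$. Let $\beta'=\beta_0$ for an exponential term and $\beta'=\beta_0\max\{\phi_i(s_i),\ell_i/r\}$ for a logistic term. To each term attach

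$$n=\frac{a_i}{|a_i|},\qquad u=n^\top v,\qquad\lambda=\frac{|g'(s_i)|}{\beta'},\qquad\beta=\beta'|a_i|,\qquad\zeta=\lambda\beta^2,$$

$$\varphi(u)=\beta u-\tfrac12\beta^2,\qquad c(u)=\tfrac12+\beta^{-2}\big(e^{\varphi(u)}-1-\varphi(u)\big).$$

A sum with no index runs over all terms.

The state $z=(x,v)$ follows Hamilton's equations for the prior, $\dot x=v$ and $\dot v=-x$. At rate one, $v$ is *refreshed* from $\gamma$. Each term also has three moves, which change only the component $u$ of $v$:

- *Kick:* at rate $\lambda$, replace $u$ by $u+\beta$.
- *Thermostat:* if $|u|\le L$, at rate $\zeta c(u)$, redraw $u$ from $N(0,1)$.
- *Brake:* if $|u|>L$, at rate $8\zeta$, replace $u$ by $u-L\operatorname{sgn}u$.

A *run* of a stage draws $v\sim\gamma$ and follows this process for time $T$. It *aborts* as soon as $|z|>S$. Section 9 explains how to simulate a run.

> **Algorithm 1.**
>
> For $m=0,1,2,\dots$, make the following attempt, until one finishes without an abort.
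> 1. Set $k_0=\min(m\Lambda,K)$ and $\eta_0=\tau_{k_0}$. Draw $x\sim\gamma$.
> 2. Run the stages $(k,\eta_0,0)$ for $k=0,\dots,k_0$.
> 3. Run the stages $(k_0,\eta_0,2^{-j})$ for $j=\lceil\log_2(1/\eta_0)\rceil,\dots,0$.
> 4. Run the stages $(k,\tau_k,1)$ for $k=k_0+1,\dots,K$.
>
> Then run the final stage $(K,\tau_K,1)$ once more and output $x$. If this run aborts, or if $N^5$ operations have been used at any point, output $0$.

We count arithmetic operations on real numbers. Evaluating an elementary function or drawing a scalar uniform or Gaussian variable is one operation.

## 3 Regularity conditions

At equilibrium every slack moves at speed $\tilde O(1)$. A row at distance $s$ from its hyperplane can then be left alone for a time of about $s$. This suggests a cost of $d\sum_i1/s_i$ per unit time, and $W_k$ is a smooth version of this sum.

From a cold start the reasoning fails twice. The process can be pressed against many hyperplanes at once. Its momentum can also be of order $\sqrt d$ in a direction shared by many rows. The tail condition of [19] controls the momentum by bounding the force along each data vector separately. We instead make an assumption about $\pi$ alone.

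For $\delta\in\mathbb R^r$ let $Z(\delta)=\mathbb E_\gamma\prod_i\phi_i(s_i+\delta_i)$. This function is nondecreasing, positive near $0$, and log-concave by Prékopa's theorem [24]. Let $p_i$ be the left partial derivative of $\log Z(\delta)$ in $\delta_i$ at $0$. It is the mean force exerted by row $i$. Any supergradient at $0$ is at most $p$ coordinatewise, so

$$\log Z(\delta)\le\log Z+p^\top\delta\qquad\text{for }\delta\ge0. \tag{2}$$

**Definition 3.1.** The *crowding* and the *information* of $\pi$ are

$$\Theta=r+\sum_ip_i+\mathbb E_\pi W_K,\qquad \mathcal I=\mathrm{KL}(\pi\|\gamma).$$

The crowding depends only on the one-dimensional marginals of the slacks. The algorithm is not told its value.

## 4 Theoretical results

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 4.1 (Bounds from a cold start).** *Suppose that $d+\mathcal I\le D$ and $\max(D,\Theta)\le N$. Then the output of Algorithm 1 is within total variation distance $1/N$ of $\pi$. The expected number of operations is at most $D\,\Theta\log^CN$.*

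**Applications to logistic regression.** Let $\mathsf X_1,\dots,\mathsf X_r\in\mathbb R^d$ be nonzero. The Bayesian model draws $x^\star\sim\gamma$ and then, independently for each $i$,

$$\mathbb P(\mathsf Y_i=y\mid x^\star)=\big(1+e^{-y\mathsf X_i^\top x^\star}\big)^{-1},\qquad y=\pm1.$$

We also allow any of the responses to be noiseless, $\mathsf Y_i=\operatorname{sgn}(\mathsf X_i^\top x^\star)$. Let $\pi_{\mathsf Y}$ be the posterior.

**Theorem 4.2 (Logistic regression in nearly linear time).** *There is an algorithm with the following property. For all data vectors $\mathsf X_1,\dots,\mathsf X_r$ and all $\varepsilon\in(0,\frac12)$, its output law $\hat\pi_{\mathsf Y}$ satisfies $\mathbb E_{\mathsf Y}\,\mathrm{TV}(\hat\pi_{\mathsf Y},\pi_{\mathsf Y})\le\varepsilon$. Its expected number of operations, over $\mathsf Y$ and its own randomness, is $O(rd\log^C(2rd/\varepsilon))$.*

This matches the size of the input up to logarithms. A prior $N(0,\Sigma)$ is covered by replacing $\mathsf X_i$ with $\Sigma^{1/2}\mathsf X_i$, which takes one pass if $\Sigma$ is diagonal. The data vectors are worst case and the responses are not. With worst-case noiseless responses, the same bound would solve every strictly feasible system of homogeneous linear inequalities in nearly linear time.

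**Applications to polytopes.** These statements involve no averaging over the input.

**Theorem 4.3 (Truncated Gaussians).** *Let $P\subseteq\mathbb R^d$ be given by $r$ linear inequalities, contain $0$, and have nonempty interior. Let $\pi$ be $\gamma$ conditioned on $P$, and let $\bar s_i$ be the distance from the mean of $\pi$ to the $i$-th hyperplane. Given $0<\sigma\le\min(1,\bar s_1,\dots,\bar s_r)$, one can sample $\pi$ with total variation error $\varepsilon$ in*

$$O\Big(d\sum_i\big(1+1/\bar s_i\big)\log^C\frac{2rd}{\sigma\varepsilon}\Big)$$

*expected operations.*

For example, the time is $\tilde O(rd)$ for every symmetric polytope that contains the unit ball.

**Corollary 4.4 (Isotropic polytopes).** *Suppose the uniform distribution on a polytope given by $r$ inequalities has mean zero and identity covariance. Then it can be sampled with total variation error $\varepsilon$ in $O(rd^{5/4}\log^C(2rd/\varepsilon))$ expected operations, with no warm start.*

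## 5 Technical overview

**Step 1: Convergence of one stage.** The kicks have mean force $-\nabla G$. They also heat the system, and the thermostat removes this heat up to an error $e^{-L^2/4}$. Its friction is dominated by the curvature of $U$. Lu's Lyapunov function then shows that relative entropy decays at a constant rate, however large it is initially (Proposition 8.2).

**Step 2: Entropy controls the cost.** A stage has potential at least $\eta W$, and $W$ bounds the rate of the moves. We show that the initial entropy of the stage and $\log\mathbb E_\mu e^{\eta W/2}$ are both $\tilde O(\eta\Theta)$ (Lemma 10.1). The variational formula for entropy gives $\eta\,\mathbb EW=\tilde O(\eta\Theta)$ at all times, and $\eta$ cancels. Consecutive stages may be nearly singular to each other, which is why polylogarithmically many stages suffice.

**Step 3: Tracking the slacks.** We never bound all projections of the momentum. Each row estimates its slack by reading a few random coordinates of $x$, with an error that depends only on the Euclidean speed. A slack must still be recomputed when it changes scale. The entropy dissipated by the brakes bounds how often this happens (Lemma 9.1).

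**Step 4: Restarts.** The Euclidean speed stays below $S$ with constant probability. Restarting after an abort biases the output, but leaves it warm. The last run removes the bias.

## 6 Preliminaries

Sections 6–10 assume the hypotheses of Theorem 4.1. In particular $r,d\le N$.

### 6.1 Entropy and transport

We use the variational inequality

$$\mathbb E_\nu\chi\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^\chi. \tag{3}$$

Optimizing over bounded $\chi$ recovers $\mathrm{KL}(\nu\|\mu)$, which is weakly lower semicontinuous in $\nu$. Hence differential entropy $\mathsf h$ is upper semicontinuous under $L^2$ convergence.

If $\mu\propto\gamma e^{-G}$ with $G$ convex, then $\mathrm{Wass}_2^2(\nu,\mu)\le2\mathrm{KL}(\nu\|\mu)$ and $\mathrm{Cov}(\mu)\preceq I$. Also, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [2, 25].

**Theorem 6.1 (Fathi [12]).** *Let $(A,B)$ be an optimal quadratic coupling of two laws on $\mathbb R^d$ with finite second moments, and let $\mathbb EA=0$. Then $\mathbb E[A^\top B]\ge\mathsf h(A)+\mathsf h(B)-d\log2\pi$.*

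This is a rewriting of his inequality $\mathrm{Wass}_2^2(A,B)\le2\mathrm{KL}(A\|\gamma)+2\mathrm{KL}(B\|\gamma)$.

For $A\in L^2$ let $M(A)$ be the maximum of $\mathbb E[A^\top Y]$ over couplings with $Y\sim\mu$. It is Lipschitz in $A$. If $A$ has a density, the unique maximizer $Y_A$ is the gradient of a convex function evaluated at $A$ [25]. For every $A'\in L^2$,

$$M(A')\ge M(A)+\mathbb E[(A'-A)^\top Y_A]. \tag{4}$$

Suppose $A_n\to A$ in $L^2$ and all have densities. The optimal plans converge weakly to the plan of $(A,Y_A)$, which lies on a graph. So $Y_{A_n}\to Y_A$ in probability, and also in $L^2$ because the laws agree. By (4), $M$ has derivative $\mathbb E[\dot A^\top Y_A]$ along any $C^1$ curve of such variables.

Write $D^+$ and $D_+$ for the upper and lower right derivatives. A lower semicontinuous function $g$ with $D_+g\le0$ on $[0,t)$ satisfies $g(t)\le g(0)$. Indeed, for each $\epsilon>0$ the set $\{s\le t:g(s)\le g(0)+\epsilon s\}$ is closed, and its maximum must be $t$.

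### 6.2 Rates and moments

Let $\omega(\xi)=\min(\xi^2,|\xi|)$ and $\mathsf B(y,x)=G(y)-G(x)-\nabla G(x)^\top(y-x)$.

**Lemma 6.2.** *In any stage:*

*(a) The terms of row $i$ have total $\lambda$ at most $C\beta_0^{-1}\sum_{j\le\min(k,k_i)}\tau_j^{-1}e^{-s_i/\tau_j}$. Hence $\sum\lambda\le CW/\beta_0$ and $\sum\zeta\le W$.*

*(b) For all $x,y$, we have $\sum\zeta(x)\,\omega(n^\top(x-y))\le\beta_0\big(e\,\mathsf B(y,x)+|x-y|^2\big)$.*

*Proof.* (a) For exponential terms use $\eta\le\tau_j$. For a logistic term put $\tau=\tau_{k_i}$. Then

$$\beta_0\ell_i\lambda\le\min\{e^{-s_i/\ell_i},\,r/\ell_i\}\le e^{-s_i/\tau}(r/\ell_i)^{1-\ell_i/\tau}.$$

The last factor is at most $(2N^6)^{2/\Lambda}\le C$, and $1/\ell_i\le2/\tau$.

(b) Fix a term, and let $\tau\le1$ be its scale, $\tau_j$ or $\ell_i$. Put $h=s_i(y)-s_i(x)$. Since $|g'''|\le g''/\tau$, the term contributes to $\mathsf B(y,x)$ at least

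$$g''\tau^2\big(e^{-|h|/\tau}-1+|h|/\tau\big)\ge g''\tau^2\omega(h/\tau)/e\ge g''\tau\,\omega(h)/e,$$

with derivatives taken at $s_i(x)$. On the other side, $\zeta\,\omega(n^\top(x-y))\le\beta'|g'|\,\omega(h)$.

For an exponential term, $\beta'|g'|=\beta_0g''\tau$. For a logistic term, $\phi_i|g'|=g''\tau$ and $\ell_i|g'|\le1$, so $\beta'|g'|\le\beta_0(g''\tau+1/r)$. There are at most $r$ logistic terms. ∎

Call an initial law *admissible* if it is at most a constant multiple of $\gamma\otimes\gamma$. Write $Z_t=(X_t,V_t)$ for the process without the abort rule.

**Lemma 6.3.** *The process does not explode. From an admissible law, all moments of $\mathcal H(Z_t)$ are bounded on bounded time intervals, where $\mathcal H=1+U+\frac12|v|^2$.*

*Proof.* Fix an integer $j\ge1$. Constants in this proof may depend on $j$ and on the stage. All rates are $O(\mathcal H)$ by Lemma 6.2.

The flow changes $\mathcal H$ at rate $\nabla G^\top v=-\sum\lambda\beta u$, and a kick changes it by $\beta u+\beta^2/2$. The parts linear in $u$ cancel when the generator is applied to $\mathcal H^j$. What remains is $O(\sum\lambda\,\mathcal H^{j-1})$, since $u^2\le2\mathcal H$. A thermostat move or a refreshment raises $\mathcal H^j$ by $O(\mathcal H^{j-1})$ in expectation, and a brake lowers it.

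So the generator applied to $\mathcal H^j$ is at most a constant times $\mathcal H^j$. Dynkin's formula, localized to sublevel sets, gives the claim. ∎

This lemma supplies all the integrability used below.

## 7 Entropy production

Let $Q(z,dz')$ be the jump kernel and $q(z)$ its total mass. Give each jump a *weight* $\psi$, which may depend on the move and on the state before it. Suppose that $J\ge0$ satisfies

$$\int\Pi(dz)\,Q(z,dz')\,e^{\psi}\le J(z')\,\Pi(dz'),$$

and that $|\psi|$ and $J$ are bounded by polynomials in $\mathcal H$. We call $J$ the *inflow*. Define

$$A_t=\sum_{\text{jumps in }[0,t]}\psi-\int_0^t(\nabla G^\top v+J-q)(Z_s)\,ds,\qquad \mathcal P=\nabla G^\top v+J-\int(1+\psi)\,Q(\cdot,dz').$$

Then $A_t+\int_0^t\mathcal P(Z_s)ds$ is a martingale. Let $H(t)=\mathrm{KL}(\mathrm{Law}(Z_t)\|\Pi)$.

**Lemma 7.1.** *For all $\chi\ge0$, $\ \mathbb E_{Z_0\sim\Pi}[e^{A_t}\chi(Z_t)]\le\mathbb E_\Pi\chi$. From any admissible law,*

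$$H(t+h)\le H(t)+\mathbb E\int_t^{t+h}\mathcal P(Z_s)\,ds. \tag{5}$$

*Proof.* The left side of the first claim integrates $\chi$ against a measure. Restrict this measure to paths with at most $j$ jumps. We show by induction on $j$ that its density with respect to $\Pi$ is at most one, for all $t$.

Let $z_s$ be the flow line with $z_t=z$. The flow preserves volume, and $\Pi(z_s)/\Pi(z)=\exp\int_s^t\nabla G^\top v$. Combine this with the survival probability $\exp(-\int_s^tq)$ and the integral in $A$. A stretch $[s,t]$ without jumps then multiplies the density by $\exp(-\int_s^tJ)$. Splitting at the last jump, the density at $z$ is at most

$$e^{-\int_0^tJ}+\int_0^tJ(z_s)\,e^{-\int_s^tJ}\,ds=1.$$

For (5), take the starting time to be $0$. The relative entropy between the path laws started from $Z_0$ and from $\Pi$ is $H(0)$. For bounded $\chi$, inequality (3) and the first claim give

$$\mathbb E[A_h+\chi(Z_h)]\le H(0)+\log\mathbb E_\Pi e^\chi.$$

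Optimize over $\chi$. This uses only finite entropy and the moments in Lemma 6.3, so it applies from any starting time. ∎

**Lemma 7.2.** *For each term choose a measurable function $\mathsf t(x)\in[-1/L,1/L]$. Choose a bounded $\psi_0$ with $\int e^{\psi_0(x,v)}\gamma(dv)=1$ for all $x$. Then there are weights with $J\le1+3\sum\lambda$ and*

$$\mathcal P\le-\psi_0+\sum\zeta\Big[\mathsf t\,u\,c(u)\mathbf 1_{|u|\le L}-L|u|\mathbf 1_{|u|>L}+2\mathsf t^2+9N^{-100}\Big].$$

*Proof.* Give refreshments the weight $\psi_0$. Their inflow is $1$, and they contribute $-\psi_0$ to $\mathcal P$.

Now fix a term. Under $\Pi$, the variable $u$ is standard normal given $x$ and the rest of $v$. The term's share of $\nabla G^\top v$ is $-\lambda\beta u$.

*Kicks.* Let $\bar u$ be $u$ clipped to $[-L-1,L+1]$, and put $\bar\varphi(u)=\varphi(\bar u)$. Use the weight $-\beta u-\frac12\beta^2+\bar\varphi(u+\beta)$. The inflow is $\lambda e^{\bar\varphi(u)}$. Together with $-\lambda\beta u$, kicks contribute

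$$\lambda\big[e^{\bar\varphi(u)}-1+\tfrac12\beta^2-\bar\varphi(u+\beta)\big].$$

If $|u|\le L$, then $\bar\varphi(u+\beta)=\varphi(u)+\beta^2$, and this equals $\zeta(c(u)-1)$. Otherwise it is at most $\zeta c(\bar u)\le\zeta L^2$, because $\bar\varphi$ is nondecreasing.

*Thermostat.* Gaussian integration gives

$$\int c\,d\gamma=1,\qquad\int uc\,d\gamma=0,\qquad\int u^2c\,d\gamma=2.$$

Since $c(u)\le\frac12+(|u|+1)^2e^{|u|}$, we also have $\int_{|u|>L}|u|c\,d\gamma\le e^{-L^2/4}\le N^{-100}$. Use the weight $-\mathsf tu$. As $e^{-y}\le1-y+y^2$ for $|y|\le1$, the inflow may be taken to be $\zeta(1+2\mathsf t^2+N^{-100})$. The remaining contribution is $-\zeta c(u)(1-\mathsf tu)\mathbf 1_{|u|\le L}$.

*Brakes.* Use the weight $L|u|/4$. A brake that lands at $u'$ comes from $|u|=|u'|+L$, and

$$e^{L|u|/4}\gamma(u)/\gamma(u')\le e^{-L^2/4}.$$

So the inflow may be taken to be $8\zeta N^{-100}$. The remaining contribution is $-\zeta(8+2L|u|)\mathbf 1_{|u|>L}$.

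Adding the three contributions proves the bound. ∎

## 8 A Lyapunov function for one stage

Split $H=H_x+H_v$, where $H_x=\mathrm{KL}(\mathrm{Law}(X_t)\|\mu)$ and $H_v$ is the relative entropy of $V_t$ given $X_t$. Following [18], put

$$Y_t=Y_{X_t},\qquad\mathcal C(t)=\mathbb E[V_t^\top(X_t-Y_t)].$$

The transport inequality gives $\mathbb E|X_t-Y_t|^2\le2H_x$ and $\mathbb E|\mathbb E[V_t|X_t]|^2\le2H_v$. Therefore

$$|\mathcal C|\le H,\qquad|\mathcal C|\le\tfrac14\mathbb E|X_t-Y_t|^2+2H_v. \tag{6}$$

The mean rate of change of $v$ is

$$\mathsf F(z)=-\nabla U(x)-v-\sum\zeta\big[u\,c(u)\mathbf 1_{|u|\le L}+8L\operatorname{sgn}(u)\mathbf 1_{|u|>L}\big]n. \tag{7}$$

**Lemma 8.1.** *From an admissible law, $\mathcal C$ is continuous, and at every time*

$$D_+\mathcal C\le\mathbb E[\mathsf F(Z_t)^\top(X_t-Y_t)]+2H_v+\mathsf h(X_t)-\mathsf h(\mu).$$

*Proof.* By (5) the entropy is finite, so $Z_t$ has a density. The curve $X_t$ is $C^1$ in $L^2$ with derivative $V_t$. By Section 6.1, $w(t)=\frac12\mathbb E|X_t|^2-M(X_t)$ is $C^1$ with $w'=\mathcal C$.

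Fix $t$ and drop it from the notation. Write $X_{t+h}=X+hV+R_h$. The function $\mathsf F$ is continuous off a null set. So $R_h=o(h)$ and $\mathbb E[R_h|Z_t]=\frac12h^2\mathsf F+o(h^2)$ in $L^2$. Since $Y_{X+hV}$ is a function of $Z_t$ and tends to $Y$, (4) gives

$$M(X_{t+h})\ge M(X+hV)+\tfrac12h^2\,\mathbb E[\mathsf F^\top Y]+o(h^2).$$

Let $\bar V=\mathbb E[V|X]$, $\tilde V=V-\bar V$ and $B_s=X+h\bar V+s\tilde V$. For $s>0$, $B_s$ has a density. Apply (4) to $B_0$ and then differentiate in $s$ to get

$$M(X+hV)\ge M(X)+h\,\mathbb E[V^\top Y]+\int_0^h\mathbb E[\tilde V^\top Y_{B_s}]\,ds.$$

Given $X$, the vector $\tilde V$ is centered and $Y_{B_s}/s$ is the gradient of a convex function of $\tilde V$. The pair is therefore optimally coupled, and Theorem 6.1 gives

$$\mathbb E[\tilde V^\top Y_{B_s}]\ge s\big[\mathsf h(V|X)+\mathsf h(Y_{B_s}|X)-d\log(2\pi s)\big].$$

As $Y_{B_s}$ is a function of $B_s$, it carries no more information about $X$ than $B_s$ does. That is,

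$$\mathsf h(\mu)-\mathsf h(Y_{B_s}|X)\le\mathsf h(B_s)-\mathsf h(V|X)-d\log s.$$

Also $2\mathsf h(V|X)-d\log2\pi=\mathbb E|V|^2-2H_v$. Hence

$$\mathbb E[\tilde V^\top Y_{B_s}]\ge s\big[\mathbb E|V|^2-2H_v+\mathsf h(\mu)-\mathsf h(B_s)\big].$$

By upper semicontinuity, $\mathsf h(B_s)\le\mathsf h(X)+o(1)$ uniformly in $s\le h$. Finally,

$$\tfrac12\mathbb E|X_{t+h}|^2=\tfrac12\mathbb E|X|^2+h\,\mathbb E[V^\top X]+\tfrac12h^2\,\mathbb E\big[|V|^2+\mathsf F^\top X\big]+o(h^2).$$

Subtracting, $\int_0^h(\mathcal C(t+s)-\mathcal C(t))\,ds$ is at most $h^2/2$ times the claimed bound, plus $o(h^2)$. This implies the bound on $D_+\mathcal C$. ∎

**Proposition 8.2.** *Consider a stage with $\log\mathbb E_\mu e^{\eta W/2}\le N^2$, and an admissible law with $H(0)\le N^2$. Then:*

*(a) $H(t)\le2e^{-t/10}H(0)+N^{-80}$ for all $t$.*

*(b) $\mathbb E\int_0^T\sum\zeta|u|\mathbf 1_{|u|>L}\,dt\le H(0)+N^{-80}$.*

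*(c) If $\mathbb E_\Pi|z|\le S/2$, the run aborts with probability at most $32(H(0)+2N^{-80})/S^2$.*

*Proof.* By (3),

$$\mathbb EW(X_t)\le\frac2\eta\Big(H(t)+\log\mathbb E_\mu e^{\eta W/2}\Big). \tag{8}$$

Since $\sum\zeta\le W$ and $\eta\ge N^{-5}$, the last term in Lemma 7.2 has expectation at most $N^{-90}(1+H(t))$.

(a) Fix $t$. For each term let $\xi=n^\top(X_t-Y_t)$, which is a function of $X_t$. Let $\mathsf t$ be $\xi/8$ clipped to $[-1/L,1/L]$.

As $h\downarrow0$, the probability of a jump in $[t,t+h]$ tends to zero, and the flow acts continuously on $L^1$ densities. So the law of $Z_{t+h}$ converges in total variation, and (5) gives $D^+H\le\mathbb E\mathcal P(Z_t)$. The supremum of $\mathbb E\psi_0(Z_t)$ over the allowed $\psi_0$ is $H_v$, by truncating the conditional log-density.

Next, we have

$$-\nabla U(x)^\top(x-y)=U(y)-U(x)-\mathsf B(y,x)-\tfrac12|x-y|^2$$

and $H_x=\mathbb E[U(X_t)-U(Y_t)]+\mathsf h(\mu)-\mathsf h(X_t)$. Combine these with (6), (7) and Lemmas 7.2 and 8.1. For $\mathcal E=H+\mathcal C/8$ we get

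$$D_+\mathcal E\le-\tfrac18H_x-\tfrac12H_v-\tfrac18\mathbb E\big[\mathsf B(Y_t,X_t)+\tfrac14|X_t-Y_t|^2\big]+\mathbb E\sum\zeta R+N^{-90}(1+H),$$

where

$$R=(\mathsf t-\xi/8)\,u\,c(u)\mathbf 1_{|u|\le L}+L(|\xi|-|u|)\mathbf 1_{|u|>L}+2\mathsf t^2.$$

Here $|\mathsf t-\xi/8|\le(|\xi|-1/L)_+\le L\omega(\xi)$, and $|uc(u)|\le L^3$ when $|u|\le L$. Also $(|\xi|-L)_+$ and $\mathsf t^2$ are at most $\omega(\xi)$. So $R\le2L^4\omega(\xi)$, and Lemma 6.2(b) gives

$$\sum\zeta R\le\tfrac1{50}\big(e\,\mathsf B(Y_t,X_t)+|X_t-Y_t|^2\big).$$

The third term in the bound on $D_+\mathcal E$ absorbs this. Since $\frac78H\le\mathcal E\le\frac98H$, we obtain

$$D_+\mathcal E\le-\mathcal E/10+N^{-90}.$$

The function $e^{t/10}(\mathcal E-10N^{-90})$ is lower semicontinuous, so it never exceeds its initial value. This proves (a).

(b) Apply (5) on $[0,T]$ with $\mathsf t=0$ and $\psi_0=0$. Use $H(T)\ge0$, and bound the error term by (a).

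(c) Keep the weights of (b). Let $\varsigma$ be the first time that $|Z_t|>S$. The flow preserves $|z|$, so $\varsigma$ is zero or a jump time. Summing over jumps into $\{|z|>S\}$ and using Lemma 7.1,

$$\mathbb E_{Z_0\sim\Pi}\big[e^{A_\varsigma}\mathbf 1_{\varsigma\le T}\big]\le\Pi(|z|>S)+T\,\mathbb E_\Pi\big[J\mathbf 1_{|z|>S}\big].$$

Every random variable $B\ge0$ satisfies

$$\|B\|_{L^2}\le\log\mathbb Ee^B+2, \tag{9}$$

by integrating its tail. Thus $\|J\|_{L^2(\Pi)}\le N^8$. Concentration gives $\Pi(|z|>S)\le e^{-S^2/8}$. By Cauchy–Schwarz, the expectation above is at most $N^9e^{-S^2/16}$. Lemma 7.1 also gives $\mathbb E_{Z_0\sim\Pi}e^{A_T}\le1$. So (3) on path space yields

$$\mathbb EA_{\varsigma\wedge T}+\frac{S^2}{32}\,\mathbb P(\varsigma\le T)\le H(0)+\log\big(1+N^9e^{-S^2/32}\big).$$

The logarithm is at most $N^{-80}$, and $\mathbb EA_{\varsigma\wedge T}=-\mathbb E\int_0^{\varsigma\wedge T}\mathcal P\,dt\ge-N^{-80}$. ∎

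## 9 Simulating a stage

**Lemma 9.1.** *For a run from an admissible law, define*

$$\mathsf{cost}=\Lambda^C\,\mathbb E\int_0^T\Big[D\,(r+W(X_t))+\frac d\eta\sum\zeta|u|\mathbf 1_{|u|>L}\Big]dt.$$

*There is an implementation that reproduces the run exactly until a failure occurs. A failure has probability at most $N^{-100}\,\mathsf{cost}$. The expected number of operations before any failure is at most $\mathsf{cost}$.*

*Proof.* We store $z$ at the last jump. Any coordinate of the current position is then available in $O(1)$ operations. For row $i$ define

$$\underline\tau_i=\tau_{\min(k,k_i)},\qquad\rho_i(s)=\min\{1,\max(s,\underline\tau_i)\},\qquad w_i(s)=1+\sum_{j\le\min(k,k_i)}\tau_j^{-1}e^{-s/\tau_j}.$$

By Lemma 6.2, all moves of row $i$ together have rate at most $C\beta_0^{-1}w_i(s_i)$. We need two facts:

$$1/\rho_i(s)\le Cw_i(s),\qquad w_i(s')\le CKw_i(s)\ \text{ if }|s'-s|\le\rho_i(s)/2. \tag{10}$$

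The first is trivial if $s>1$. Otherwise use the summand with $\rho_i(s)\le\tau_j\le2\rho_i(s)$. For the second, if $s\le\underline\tau_i$, each summand changes by a factor of at most $\sqrt e$. Otherwise $s'\ge\rho_i(s)/2$ and each summand at $s'$ is at most $1/s'$, so the first fact applies.

*Monitors.* Each row divides time into *epochs*. An epoch starts by computing $s_i$ exactly, and sets $\hat s=s_i$ and $\rho=\rho_i(s_i)$. It has *ticks* at spacing $\rho/(32S)$. Before an abort, the displacement $\Delta$ of $x$ between two ticks has length at most $\rho/32$.

If an index $j$ is drawn with probability $a_{ij}^2/|a_i|^2$, then $|a_i|^2\Delta_j/a_{ij}$ has mean $a_i^\top\Delta$ and variance at most $|\Delta|^2$. For each interval between ticks, average this quantity over $4\lceil\sqrt d\rceil$ fresh indices, reading those coordinates at both ends. Add the averages to the initial slack. Let $\hat s$ be the median of $C\Lambda$ independent copies of this running sum. The epoch ends after $\lceil\sqrt d\rceil$ ticks, or *early* at the first tick with $\rho_i(\hat s)\notin[\rho/2,2\rho]$.

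A *failure* is a tick at which $|\hat s-s_i|>\rho/32$. Until the first failure, $|\hat s-s_i|\le\rho/16$ at all times, and so $7\rho/16\le\rho_i(s_i)\le3\rho$.

*Exactness.* Generate candidate moves for row $i$ at rate $C\beta_0^{-1}w_i(\hat s-\rho/16)$. At a candidate, compute the true rates and thin. Until a failure, the candidate rate dominates the true rate. By (10) it is at most $\Lambda^Cw_i(s_i)$. Ticks and candidates are kept in a heap.

To bound the failure probability, construct the exact process from Poisson random measures that are independent of the sampled indices. Until a failure, the implementation reveals the Poisson points below the candidate rates, so it follows this process. Condition on the exact trajectory, stopped at an abort, and on everything before a given epoch. Each running sum in that epoch has variance at most $\frac14(\rho/32)^2$. By Chebyshev's inequality and the median bound, the epoch fails with probability at most $N^{-100}$. Each epoch uses at least one operation.

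*Cost.* By (10), row $i$ has at most $CS\int w_i\,dt$ ticks, and each costs $\Lambda^C\sqrt d$. A candidate costs $\Lambda^C d$. Note that $S\sqrt d\le\Lambda^2D$ and $\sum_iw_i=r+W$. Refreshments and the initial work cost $\Lambda^C rd$. The exact evaluation after a full epoch is paid for by that epoch's ticks.

It remains to count early endings, which cost $O(d)$ each. They cannot occur if $\ell_i=\frac12$, since then $\rho_i>\frac12$ everywhere. So we may assume $|a_i|=1$ and $\dot s_i=u$. In an epoch that ends early, $\log\rho_i(s_i)$ changes by at least $\frac12$. The number of early endings is therefore at most

$$2\int_0^T\frac{|u|}{s_i}\,\mathbf 1\{\underline\tau_i<s_i<1\}\,dt.$$

In this range the row has an exponential term with $s_i\le\tau_j\le2s_i$. For that term, $\zeta=\beta_0\eta\tau_j^{-2}e^{-s_i/\tau_j}\ge\beta_0\eta/(2es_i)$. Hence

$$\frac{|u|}{s_i}\le CLw_i(s_i)+\frac{2e}{\beta_0\eta}\,\zeta|u|\mathbf 1_{|u|>L}.$$

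Summing over rows completes the proof. ∎

## 10 Analysis of the stages from a cold start

**Lemma 10.1.** *We have $\mathcal I\le C\Lambda\Theta$. Fix an attempt and put $\Theta'=\Theta+\mathcal I/\eta_0$. For a stage of this attempt, let $\mu^-$ be the law of the previous stage, or $\gamma$ for the first stage. Then each of*

$$\log\mathbb E_\mu e^{\eta W/2},\qquad\mathrm{KL}(\pi\|\mu),\qquad\mathrm{KL}(\mu^-\|\mu)$$

*is at most $C\Lambda\eta\Theta'$.*

*Proof.* We have $-\log Z=\mathcal I+\mathbb E_\pi\sum_if_i(s_i)$. Take $\delta_i=4\Lambda$ for all $i$. Since $b_i\ge0$, a union bound gives $Z(\delta)\ge\frac12$. By (2), $\mathcal I\le\log2+4\Lambda\sum_ip_i$, which proves the first claim.

*Partition functions.* Define

$$\Psi_k(\eta,\theta)=\log\mathbb E_\gamma e^{-\eta W_k-\theta F_k}+\theta\,\mathbb E_\pi F_k+\mathcal I.$$

For the law $\mu$ with these parameters, $\mathrm{KL}(\pi\|\mu)=\Psi_k(\eta,\theta)+\eta\,\mathbb E_\pi W_k$. Hence $\Psi_k\ge-\eta\Theta$. Clearly $\Psi_k(\eta,0)\le\mathcal I$. We claim that

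$$\Psi_k(\eta,1)\le C\Lambda\tau_k\Theta\qquad\text{if }\eta\ge\tau_k/2. \tag{11}$$

Write $\tau=\tau_k$. A row with $k_i>k$ has $\ell_i\le\tau$, and contributes at least $\frac12e^{-s_i/\tau}$ to $\eta W_k$. It satisfies $\mathbf 1\{s\ge0\}\le(1+\tau)\phi_i(s+\tau\log\frac1\tau)$. With $E_i$ independent standard exponentials, it follows that

$$\exp\big(-\tfrac12e^{-s/\tau}\big)=\mathbb P\big(s+\tau\log(2E_i)\ge0\big)\le(1+\tau)\,\mathbb E\,\phi_i(s+\delta_i),\qquad\delta_i=\tau\log\frac{2(1+E_i)}\tau.$$

Set $\delta_i=0$ for the other rows. We have $\mathbb E(1+E_i)^y\le(2+y)^y$ for $y\ge0$. So (2) gives

$$\log\mathbb E_\gamma e^{-\eta W_k-F_k}\le r\tau+\log\mathbb EZ(\delta)\le r\tau+\log Z+\sum_ip_i\tau\log\Big(\frac4\tau+2p_i\Big).$$

Since $p_i\le N$ and $\log Z+\mathbb E_\pi F_k+\mathcal I\le0$, this proves (11).

In the schedule, $\theta<1$ occurs only with $\eta=\eta_0$, and $\theta>0$ only with $\eta=\tau_k$. Also $\Psi_k$ is convex in $\theta$. So at every stage

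$$|\Psi_k(\eta,\theta)|,\ |\Psi_k(\eta/2,\theta)|\le C\Lambda\eta\Theta'.$$

This bounds the first two quantities in the lemma. By Jensen's inequality and (9),

$$\mathbb E_\mu W\le C\Lambda\Theta',\qquad\|W\|_{L^2(\mu)}\le N^7. \tag{12}$$

*Consecutive stages.* For the first stage, $\mathrm{KL}(\gamma\|\mu)\le\eta_0\mathbb E_\gamma W_0\le2\eta_0r$, because $b_i\ge0$. For the others,

$$\mathrm{KL}(\mu^-\|\mu)=\mathbb E_{\mu^-}[G-G^-]+\log\mathbb E_{\mu^-}e^{G^--G}. \tag{13}$$

The inequality $\log(1+y)\le y^a/a$, with $a=\ell_i/\tau_{k_i}$, gives $f_i(s)\le2e^{-s/\tau_{k_i}}$.

Suppose first that $k$ increases to $k+1$. Then $\eta\ge\eta^-/2$, so $G^--G\le\eta^-W_k/2$, and the second term of (13) is already bounded. Also $G-G^-\le3\eta W_{k+1}$. Since $\tau_k/\tau_{k+1}\le1+2/\Lambda$, we have

$$W_{k+1}\le3(1+W_k)^{1+2/\Lambda}.$$

By Hölder's inequality and (12),

$$\mathbb E_{\mu^-}W_{k+1}\le3\,\mathbb E_{\mu^-}[1+W_k]\,\big(\mathbb E_{\mu^-}(1+W_k)^2\big)^{2/\Lambda}\le C\Lambda\Theta'.$$

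Next, suppose $\theta$ moves from $0$ to its first positive value, which is at most $\eta_0$. Then $0\le G-G^-\le2\eta_0W_{k_0}$, and (12) applies.

Finally, suppose $\theta$ doubles. Write $\Psi(\theta)=\Psi_{k_0}(\eta_0,\theta)$. By convexity the divergence is

$$\Psi(2\theta)-\Psi(\theta)-\theta\Psi'(\theta)\le\Psi(2\theta)-2\Psi(\theta)+\Psi(0)\le C\Lambda\eta_0\Theta'.\qquad∎$$

**Proof of Theorem 4.1.** We have $C\Lambda\eta\Theta'\le C\Lambda(\Theta+\mathcal I)\le N^2$. So Proposition 8.2 applies to every stage started from $\mu^-\otimes\gamma$. By Pinsker's inequality, the position at time $T$ of the process without aborts is within $N^{-40}$ of $\mu$ in total variation.

Consider an *ideal* algorithm. After each stage of an attempt, it replaces this position by an exact draw from $\mu$, using a maximal coupling. An attempt is still discarded if any of its runs leaves $\{|z|\le S\}$.

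*Cost of an attempt.* By Lemma 10.1, Proposition 8.2(a) and (8), $\mathbb EW(X_t)\le C\Lambda\Theta'$ throughout every stage. Together with Proposition 8.2(b), this gives $\mathsf{cost}\le\Lambda^CD\Theta'$ for each run. There are $O(\Lambda^2)$ stages. Attempt $m$ therefore costs at most $\Lambda^CD(\Theta+\mathcal Ie^m)$.

*Success of an attempt.* Let $m^*\le\Lambda$ be the least $m\ge0$ with $e^{-m}\Theta\le D$. If $m\ge m^*$, all three quantities in Lemma 10.1 are at most $C\Lambda D$. Apply the transport inequality to the pairs $(\pi,\gamma)$ and $(\pi,\mu)$. It shows that the mean of $\mu$ has squared length at most $C\Lambda D$, so $\mathbb E_\Pi|z|\le S/2$.

By Proposition 8.2(c), each run aborts with probability at most $C\Lambda^{-3}$. The attempt thus aborts with probability at most $1/10$. Since $\mathcal Ie^{m^*}\le\max(\mathcal I,e\Theta)\le C\Lambda\Theta$, the total expected cost is at most

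$$\Lambda^CD\sum_m10^{-(m-m^*)_+}(\Theta+\mathcal Ie^m)\le\Lambda^CD\Theta.$$

The expected number of attempts is at most $2\Lambda$.

*The last run.* Let $\mu_*$ be the law of the final stage, which is the same in all attempts. Lemma 10.1 with $\eta_0=1$ gives

$$\mathrm{KL}(\pi\|\mu_*)\le C\Lambda^2\tau_K\Theta\le C\Lambda^2N^{-3}.$$

The attempts are independent, and each would end with law $\mu_*$ if never discarded. So the accepted point has law at most $2\Lambda\,\mu_*$. Its relative entropy is at most $\log(2\Lambda)$, and the last run, ignoring aborts, ends within $N^{-40}$ of $\mu_*$.

The cost and the abort probability of this run are at most $2\Lambda$ times their values from $\mu_*\otimes\gamma$. By Proposition 8.2 with $H(0)=0$, they are at most $\Lambda^CD\Theta$ and $N^{-70}$.

*The real algorithm.* It agrees with the ideal one until a coupling or a monitor fails, or the cap of $N^5$ operations is reached. Since $\Lambda^CD\Theta\le N^3$, a failure has probability at most $N^{-30}$. By Markov's inequality, the cap is reached first with probability at most $N^{-2}$. The total variation error is therefore $O(\Lambda N^{-3/2})\le1/N$. Because of the cap, failures add at most $N^{-25}$ to the expected cost. ∎

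## 11 Applications: Bayesian logistic regression and polytopes

**Proof of Theorem 4.2.** For a logistic response, put $\ell_i=1/\max(2,|\mathsf X_i|)$ and $\hat a_i=\ell_i\mathsf X_i$. For a noiseless response, put $\ell_i=0$ and $\hat a_i=\mathsf X_i/|\mathsf X_i|$. The posterior has the form (1), with $a_i=\mathsf Y_i\hat a_i$ and $b_i=0$. The constant $Z$ is the probability of the observed responses. We can realize the model as

$$\mathsf Y_i=\operatorname{sgn}(\hat a_i^\top x^\star+\ell_i\xi_i),$$

with independent standard logistic variables $\xi_i$. Take $N=C(rd/\varepsilon)^2$.

*Crowding.* Shift row $i$ by $-\tau$ and sum the decrease in $Z$ over all response vectors. The sum is $\mathbb P(|\hat a_i^\top x^\star+\ell_i\xi_i|<\tau)$. This is at most $\tau$, because the variable has density at most $\frac12$. Hence $\mathbb E_{\mathsf Y}\,p_i\le1$.

The responses together with a posterior sample have the same law as $(\mathsf Y,x^\star)$. If $|a_i|=1$, the slack $s_i$ then has density $2\gamma(s)\phi_i(s)\le\phi_i(s)$. For $j\le k_i$ we have $\ell_i\le e^{-1/\Lambda}\tau_j$, so

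$$\mathbb E_{\mathsf Y}\mathbb E_{\pi_{\mathsf Y}}e^{-s_i/\tau_j}\le\int\phi_i(s)e^{-s/\tau_j}ds\le\tau_j+\frac{\ell_i\tau_j}{\tau_j-\ell_i}\le2\Lambda\tau_j.$$

If $|a_i|<1$, then $\tau_j>\frac12$ and the same expectation is at most $C$. Summing over $i$ and $j$ gives $\mathbb E_{\mathsf Y}\Theta\le C\Lambda^3r$.

*Information.* Use Jensen's inequality, and then the joint convexity of $(a,b)\mapsto a^2/b$:

$$\mathbb E_{\mathsf Y}e^{\mathcal I}\le\sum_y\frac{\mathbb E\,\mathbb P(y|x^\star)^2}{\mathbb P(y)}\le\mathbb E_\xi\sum_y\frac{\mathbb E_{x^\star}\mathbb P(y|x^\star,\xi)^2}{\mathbb P(y|\xi)}.$$

The last sum counts the response vectors that have positive probability given $\xi$. These correspond to cells of an arrangement of $r$ hyperplanes in $\mathbb R^d$, so there are at most $(r+1)^d$ of them. With $D=d+d\log(r+1)+\log N$, we get $\mathbb P(d+\mathcal I>D)\le1/N$.

The hypotheses of Theorem 4.1 thus hold except on a set of responses of probability at most $\varepsilon/4$. The other responses contribute at most $\mathsf R=rd\log^CN$ to the expected cost. Stop the algorithm after $4\mathsf R/\varepsilon$ operations. The expected cost is then at most $2\mathsf R$, and the expected error is at most $\varepsilon/2+1/N\le\varepsilon$. ∎

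**Proof of Theorem 4.3.** Here $\ell_i=0$ and $|a_i|=1$. The Carbery–Wright inequality [6] states that an affine function $s$ of a log-concave vector satisfies $\mathbb P(|s|\le\tau)\le C\tau/\mathbb E|s|$. It gives $p_i\le C/\bar s_i$ and $\mathbb E_\pi e^{-s_i/\tau}\le C\tau/\bar s_i$. Hence

$$\Theta\le C\Lambda^2\sum_i(1+1/\bar s_i).$$

The mean $\bar x$ satisfies $|\bar x|^2\le2\mathcal I$. By convexity, $P$ contains the ball of radius $t\sigma$ around $t\bar x$, where $t=1/(1+|\bar x|)$. Therefore

$$\mathcal I=-\log\gamma(P)\le Cd\log\big(2d(1+\mathcal I)/\sigma\big),$$

which implies $\mathcal I\le Cd\log(2d/\sigma)$. Apply Theorem 4.1 with $D=Cd\log(2d/\sigma)$ and $N=C(rd/\sigma\varepsilon)^2$. ∎

**Proof of Corollary 4.4.** Let $\nu$ be the uniform law on $P$. By Klartag's theorem [15], every isotropic log-concave law has Poincaré constant $O(\log2d)$. So $\big||x|-\sqrt d\big|$ has exponential tails under $\nu$, at scale $O(\sqrt{\log2d})$ [2]. Put

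$$R^2=C\sqrt d\,\log^3(2d/\varepsilon),\qquad h(x)=\exp\Big(\frac{d-|x|^2}{2R^2}\Big),\qquad\pi_R\propto h\nu.$$

Jensen's inequality gives $\mathbb E_\nu h\ge1$. The tail bound and $d-|x|^2\le2\sqrt d(\sqrt d-|x|)$ give $\mathbb E_\nu h^2\le C$. The tail bound also gives $\nu(h<1/e)\le\varepsilon/4$.

Under $\nu$, each slack is log-concave with unit variance, so its density is at most $C$. By Cauchy–Schwarz, $\pi_R(s_i\le\tau)\le C\sqrt\tau$, and hence $\mathbb E_{\pi_R}s_i\ge1/C$. Theorem 4.3, applied to $P/R$, samples $\pi_R$ with error $\varepsilon/C$ in time $\tilde O(rdR)$.

Accept such a sample with probability $\min\{1,1/(eh)\}$. For exact samples, acceptance has constant probability. The accepted law is proportional to $\min\{h,1/e\}\,\nu$, which is within $\varepsilon/2$ of $\nu$. Using approximate samples adds at most $\varepsilon/2$. ∎

## 12 Conclusions and future directions

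For responses drawn from the model, Bayesian logistic regression can be sampled in nearly the time it takes to read the data. The incoherence, the condition number and the warm start in [19] can all be dropped. For fixed data, the crowding of the posterior takes their place.

The algorithm is not leapfrog HMC. We have not optimized its constants or the power of the logarithm, and we make no claim about its practical speed.

**Sparse and misspecified data.** Our bound is nearly linear in $rd$, and it is natural to ask for a bound nearly linear in the number of nonzero entries. The crowding also charges heavily for a badly misclassified point. Control variates for such points might give a bound that tolerates outliers.

**Isotropic polytopes.** The $d^{1/4}$ passes in Corollary 4.4 come only from the width of the Gaussian that we compare with the uniform law. We do not know whether polylogarithmically many passes suffice there.
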